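# A Short Proof for Oracle-Driven Batch Sizes in SGD

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With a fixed step size and batch size, the error of SGD is bounded by a geometrically decaying bias term plus a constant variance term (Needell et al., 2014; Gower et al., 2019). Further progress requires reducing the variance term. Pesme et al. (2020) do so by shrinking the step size whenever an oracle reports that the bias has dropped below the variance.

One can enlarge the batch instead. Schedules fixed in advance are treated by Friedlander and Schmidt (2012), Byrd et al. (2012) and Bottou et al. (2018, Section 5.2). Those analyses take the growth rate of the batch as given, whereas with an oracle it has to be derived. Jastrzębski (2026) studies a different adaptive rule, driven by past gradient norms. The oracle rule itself, ExpBatch, is due to Harshvardhan (2021), cited below as [H]. The main result of [H], its Proposition 1, gives a linear rate in the number of iterations and an $O(1/\epsilon)$ gradient cost. We know of no other proof of it.

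The proof in [H] estimates the stage lengths and deduces the number of restarts. It then compares the derivatives of two auxiliary functions to cover the times between restarts, and inverts the resulting rate to find the cost. We replace these steps by two observations.

- After $k$ restarts, the error has one bound proportional to $r^{-k}$ and another proportional to $2^k e^{-\gamma\mu t}$. A weighted geometric mean cancels $k$ and gives the rate at every iteration.
- The cost is a sum over stages and over positions within a stage. Summing over the stages first leaves a geometric series.

The argument also handles integer restart times, whereas [H] treats bias and variance as exactly equal at a restart.

We obtain both error bounds of [H] with their constants, and the order of the cost, for every growth factor $r>1$. We recover the explicit cost formula of [H] for $r\le2$. For $r>2$ we prove a corrected formula, because the printed one is false for large $r$.

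Sections 2 and 3 give the setting and the one-step estimate. Section 4 contains the proof, and Section 5 the counterexample.

## 2 Problem Setting

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where each $f_i$ is differentiable.

**Definition 1.** *For $0<\tau\le n$, a vector $\mathbf v\sim\mathcal D_\tau$ has independent coordinates, each equal to $n/\tau$ with probability $\tau/n$ and to $0$ otherwise. We write $f_{\mathbf v}=\frac1n\sum_i \mathbf v_if_i$.*

Computing $\nabla f_{\mathbf v}$ takes $\tau$ gradient evaluations on average. As in [H], the cost of a run is the sum of its batch sizes $\tau$.

The coordinates of $\mathbf v$ have mean $1$ and variance $n/\tau-1$. Hence, for any vectors $\mathbf z_i$,

$$
\mathbb E\Big\|\frac1n\sum_i\mathbf v_i\mathbf z_i\Big\|^2=\Big\|\frac1n\sum_i\mathbf z_i\Big\|^2+\Big(\frac1\tau-\frac1n\Big)\frac1n\sum_i\|\mathbf z_i\|^2. \tag{1}
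$$

## 3 Assumptions

Fix an initial batch size $\tau_0$. We need only three of the five assumptions of [H].

**Assumption 1.** *The minimum of $f$ is attained at exactly one point $\mathbf x^\star$. We write $F(\mathbf x)=f(\mathbf x)-f(\mathbf x^\star)$.*

**Assumption 2.** *For some $\mu>0$ and all $\mathbf x$,*
$$\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge F(\mathbf x)+\tfrac\mu2\|\mathbf x-\mathbf x^\star\|^2.$$

**Assumption 3.** *For some $\mathcal L>0$ and all $\mathbf x$,*
$$\mathbb E_{\mathcal D_{\tau_0}}\|\nabla f_{\mathbf v}(\mathbf x)-\nabla f_{\mathbf v}(\mathbf x^\star)\|^2\le2\mathcal LF(\mathbf x).$$

The gradient noise is $\sigma_\tau^2=\mathbb E_{\mathcal D_\tau}\|\nabla f_{\mathbf v}(\mathbf x^\star)\|^2$. By (1) and $\nabla f(\mathbf x^\star)=0$, it is proportional to $\frac1\tau-\frac1n$. We take $\sigma_{\tau_0}^2>0$, since the statement in [H] divides by it.

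The following estimate and its proof are standard (Gower et al., 2019). We include the proof so that no step rests on a citation.

**Lemma 1.** *Let $0<\gamma\le\frac1{2\mathcal L}$ and $\tau_0\le\tau\le n$. Then $\gamma\mu\le\frac12$, and for all $\mathbf x$,*
$$\mathbb E_{\mathcal D_\tau}\|\mathbf x-\gamma\nabla f_{\mathbf v}(\mathbf x)-\mathbf x^\star\|^2\le(1-\gamma\mu)\|\mathbf x-\mathbf x^\star\|^2+2\gamma^2\sigma_\tau^2.$$

*Proof.* The right side of (1) is nonincreasing in $\tau$, so Assumption 3 holds for $\mathcal D_\tau$ too. Thus $\mathbb E\|\nabla f_{\mathbf v}(\mathbf x)\|^2\le4\mathcal LF(\mathbf x)+2\sigma_\tau^2$. Expanding the square and applying Assumption 2 gives the claimed bound, plus the nonpositive term $2\gamma(2\gamma\mathcal L-1)F(\mathbf x)$.

Assumption 2 with Young's inequality, and Assumption 3 with (1), give $2\mu F\le\|\nabla f\|^2\le2\mathcal LF$. So $\mu\le\mathcal L$. □

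## 4 Growing the batch size with the oracle diagnostic

Let $\tau_t$ be the batch size used at $\mathbf x_t$, and put

$$
a=\gamma\mu,\qquad q=1-a,\qquad \delta_t=\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2,\qquad V_t=\frac{2\gamma\sigma_{\tau_t}^2}{\mu}.
$$

The procedure below combines Algorithms 2 and 3 of [H]. As in equations (66)–(67) there, the bias is measured from the latest restart.

> **Algorithm 1** (ExpBatch with the oracle). Set $s=0$. For $t=0,1,2,\dots$:
>
> 1. Draw a fresh $\mathbf v\sim\mathcal D_{\tau_t}$ and set $\mathbf x_{t+1}=\mathbf x_t-\gamma\nabla f_{\mathbf v}(\mathbf x_t)$.
> 2. If $q^{t+1-s}\delta_s<V_t$, *restart at time $t+1$*: set $s=t+1$ and define $\tau_{t+1}$ by $\frac1{\tau_{t+1}}-\frac1n=\frac1r\big(\frac1{\tau_t}-\frac1n\big)$. Otherwise set $\tau_{t+1}=\tau_t$.

The test involves only expectations, so the restart times are deterministic. Each restart divides $V_t$ by $r$ and multiplies the batch size by a factor between $1$ and $r$.

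**Proposition 1.** *Under Assumptions 1–3, run Algorithm 1 with $r>1$ and $0<\gamma\le\frac1{2\mathcal L}$. Let*
$$\Delta=\max\Big\{0,\ \frac1{\gamma\mu}\log\frac{\mu\delta_0}{2\gamma\sigma_{\tau_0}^2}\Big\}.$$
*Then*
$$
\delta_t\le(1-\gamma\mu)^t\delta_0+\frac{2\gamma\sigma_{\tau_0}^2}{\mu}\qquad\text{for all }t\ge0, \tag{2}
$$
$$
\delta_t\le\frac{8\gamma\sigma_{\tau_0}^2}{\mu}\;r^{-\frac{(t-\Delta)\gamma\mu}{\log(2r)}}\qquad\text{for all }t>\Delta. \tag{3}
$$
*If $0<\epsilon\le4\gamma\sigma_{\tau_0}^2/\mu$, there is a time $N$ such that $\delta_t\le\epsilon$ for all $t\ge N$, and the cost $T=\sum_{t<N}\tau_t$ satisfies*
$$
T\le\frac{2\tau_0r}{\gamma\mu(r-1)}\Big(\frac{4r\gamma\sigma_{\tau_0}^2}{\mu\epsilon}-1\Big)+\tau_0\Delta. \tag{4}
$$

*Proof.* Lemma 1 gives
$$\delta_{t+1}\le q\delta_t+aV_t. \tag{5}$$
Since $V_t\le V_0$, unrolling (5) proves (2).

Put $E_t=\max\{\delta_t,V_t\}$, so that $E_0=V_0e^{a\Delta}$. From (5) and $V_{t+1}\le V_t\le E_t$,
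$$E_{t+1}\le qE_t+aV_t\le E_t. \tag{6}$$

Let $t_0=0$ and let $t_k$ be the $k$-th restart time. *Stage $k$* consists of the times $t_k\le t<t_{k+1}$. On it, $V_t=V_0r^{-k}$ and $\tau_t\le\tau_0r^k$. Every $t>\Delta$ satisfies $q^t\delta_0\le e^{-at}E_0<V_0$, and so lies beyond stage $0$.

**Two bounds.** At the $k$-th restart, the bias is below the variance term $V_0r^{1-k}$ of the stage just ended. By (5), the error is at most the sum of the two. As $E_t$ is nonincreasing,
$$E_t\le2V_0\,r^{1-k}\qquad\text{in stage }k\ge1. \tag{7}$$

Next, let $s=t_k$ and let $s+j$ lie in stage $k\ge0$. Then $V_s\le q^jE_s$: for $j=0$ by definition, and for $j\ge1$ because there was no restart at $s+j$. Unrolling (6) for $j$ steps and for $j+1$ steps gives
$$E_{s+j}\le2q^jE_s,\qquad E_{s+j+1}\le q^j\big(1+q(1-q^j)\big)E_s. \tag{8}$$
Set $z=\min\{1,aj\}$, so that $1-q^j\le z$. Using $q\le e^{-a-a^2/2}$, $1+y\le2e^{(y-1)/2}$ and $a\le\frac12$, we get
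$$q^j(1+qz)\le2e^{-aj-az/2+(qz-1)/2}=2e^{-a(j+1)-(1-z)(1/2-a)}\le2e^{-a(j+1)}.$$
Thus $E_t\le2e^{-a(t-t_k)}E_{t_k}$ for $t_k\le t\le t_{k+1}$. Multiplying over the stages,
$$E_t\le2V_0\,2^ke^{-a(t-\Delta)}\qquad\text{in stage }k. \tag{9}$$

**Rate.** Let $\theta=\log r/\log(2r)$, so that $2^\theta=r^{1-\theta}$. For $t>\Delta$, raise (7) to the power $1-\theta$, raise (9) to the power $\theta$, and multiply. The index $k$ cancels, leaving
$$E_t\le2^{1+\theta}V_0e^{-\theta a(t-\Delta)}\le4V_0\,r^{-a(t-\Delta)/\log(2r)}.$$
This proves (3).

**Cost.** Let $N$ be the first time with $E_N\le\epsilon$. By (6), $\delta_t\le\epsilon$ from then on. Put
$$Y=\frac{2rV_0}{\epsilon}\ge r,\qquad K=\frac{r(Y-1)}{r-1}\ge1,\qquad c_j=\min\{1,2q^j\}.$$
Suppose that $t=t_k+j<N$ lies in stage $k\ge1$. Then (6)–(8) give $\epsilon<E_t\le c_j\,2V_0r^{1-k}$, and so $r^k<Yc_j$. For each fixed $j$, since $c_j\le1$,
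$$\sum_{k\ge1:\ r^k<Yc_j}r^k\le\frac r{r-1}\max\{Yc_j-1,\,0\}\le Kc_j.$$
Also $\sum_{j\ge0}c_j\le1+2q/a=2/a-1$, and stage $0$ has at most $\Delta+1$ steps. Therefore
$$\frac T{\tau_0}\le\Delta+1+K\Big(\frac2a-1\Big)\le\Delta+\frac{2K}a,$$
which is (4). □

### 4.1 Comparison with the original statement

In [H], the first restart time is $\Delta t_1=\frac1a\log(\delta_0/V_0)$, which presupposes $\delta_0\ge V_0$. In that case $\Delta=\Delta t_1$, and (2) and (3) are its bounds (62) and (63). Moreover $\Delta\le\frac1a\log(2\delta_0/\epsilon)$, so (4) gives the asserted order
$$T=O(\sigma_{\tau_0}^2/\epsilon)+O\big(\log(2\delta_0/\epsilon)\big)$$
for every $r>1$.

The explicit budget printed as (64) in [H] is
$$
B=\frac{\log(2r)}{\log r}\cdot\frac{\tau_0r}{\gamma\mu(r-1)}\Big(\frac{8\gamma\sigma_{\tau_0}^2}{\mu\epsilon}-1\Big)+\frac{\tau_0}{\gamma\mu}\log\frac{2\delta_0}{\epsilon}.
$$
For $r\le2$ we have $2\le\log(2r)/\log r$ and $4r\le8$, so (4) implies $T\le B$.

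## 5 Corner Cases

This section explains the two differences from the statement in [H], and treats two variants of the oracle. The proof above does not depend on it.

### 5.1 Large growth factors

The budget $B$ is not sufficient for all $r$. Let $n$ be even and $f_i(x)=\frac12(x-(-1)^i)^2$ on $\mathbb R$. Take $\tau_0=1$, $\gamma=\frac14$ and $r=n$. All the hypotheses of [H] hold, with $x^\star=0$, $\mu=1$ and $\mathcal L=2-\frac1n$. Choose $x_0^2=V_0$ and $\epsilon=V_0/2$.

The algorithm restarts at time $1$, and the new batch size is $(2/n-1/n^2)^{-1}>r/2$. We have $\delta_0>\epsilon$ and
$$\delta_1\ge(\mathbb Ex_1)^2=\tfrac9{16}V_0>\epsilon.$$
A second step is therefore needed, and reaching error $\epsilon$ costs more than $r/2$. On the other hand,
$$B=\frac{28\,r\log(2r)}{(r-1)\log r}+4\log4$$
stays bounded as $r\to\infty$. At $r=100$ the cost exceeds $50$, while $B<39$.

Any valid budget must thus grow at least linearly in $r$, and (4) grows linearly. We have not determined the largest $r$ for which $B$ always suffices.

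Nor is $B$ a lower bound on the cost. For a fixed problem, $\tau_t\le n$ and (3) give a cost of $O(\log(1/\epsilon))$ as $\epsilon\to0$, whereas $B$ grows like $1/\epsilon$.

### 5.2 Small initial error

Without the truncation of $\Delta$ at $0$, (3) would fail for small $\delta_0$. In the example above, let $x_0\to0$. The untruncated bound at $t=1$ tends to $0$, while $\delta_1\to\gamma^2\sigma_{\tau_0}^2>0$.

### 5.3 Other versions of the oracle

The proof uses only inequality (5) about the errors. It therefore applies unchanged, and bounds $u_t$, if the oracle replaces $\delta_t$ by the computable upper bound
$$u_0=\delta_0,\qquad u_{t+1}=qu_t+aV_t.$$

The error bounds (2) and (3) also hold for an oracle that is never reset and always uses the bias $q^t\delta_0$. Indeed, $q^t\delta_0\le q^{t-s}u_s$, so by induction on $k$ its $k$-th restart comes no later than that of the oracle using $u$. Its variance terms are then no larger, and (5) bounds its errors by $u_t$. We claim (4) only for the oracles that reset.

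## 6 Conclusion

The guarantee for ExpBatch follows from the one-step SGD estimate and two facts about a stage. It divides the variance term by $r$, and it loses at most a factor $2$ against the decay $e^{-\gamma\mu t}$. Balancing the two explains the exponent $\log r/\log(2r)$. The same estimates give the gradient cost, including the factor of order $r$ that is unavoidable when the batch grows in large jumps.

## References

Léon Bottou, Frank E. Curtis, and Jorge Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

Richard H. Byrd, Gillian M. Chin, Jorge Nocedal, and Yuchen Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134(1):127–155, 2012.

Michael P. Friedlander and Mark Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3):A1380–A1405, 2012.

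Robert M. Gower, Nicolas Loizou, Xun Qian, Alibek Sailanbayev, Egor Shulgin, and Peter Richtárik. SGD: General analysis and improved rates. In *ICML*, 2019. arXiv:1901.09401.

[H] Harshvardhan. Adaptive batch sizes for SGD. Manuscript, January 2021.

Bogdan Jastrzębski. A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818, 2026.

Deanna Needell, Rachel Ward, and Nati Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In *Advances in Neural Information Processing Systems 27*, 2014.

Scott Pesme, Aymeric Dieuleveut, and Nicolas Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. In *ICML*, 2020. arXiv:2007.00534.
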